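# The Margin of the Continuous Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Continuous Perceptron responds only to the phase of its net input, and its learning rule has no margin parameter. We show that it nevertheless selects solutions of large margin. Let a representable training set be linearly independent over the reals, and let it be swept alternately forward and backward at zero tolerance. Then almost every initial vector leads to a solution whose margin is at least a fraction of the optimum, and this fraction tends to 1/4 as the initial vector shrinks. For real patterns, a slowly rising learning rate makes the weights converge in direction to the optimal separating hyperplane. With one extra input per pattern, the same rule computes the quadratic soft-margin support vector machine of any real training set. The constant 1/4 is sharp, and no positive constant holds for the ordinary cyclic order.

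## 1 Georgiou's Perceptron

Rosenblatt's Perceptron Theorem [Ros62] guarantees a separating hyperplane whenever one exists, but the hyperplane found may pass arbitrarily close to a training pattern. Georgiou [Geo93] extended the theorem to the Continuous Perceptron, a neuron with complex weights whose output is the phase $h/|h|$ of its net input $h$. If the desired outputs are exactly representable, his rule attains them to any positive tolerance in finitely many steps. This theorem and its later relatives [Aiz11, ADV22] do not say which solution is found.

That is the question studied here. The rule appears to have no preference, since it leaves every solution unchanged, however small its margin. Perceptrons that do attain large margins use the size of the net input in deciding on a correction [KM87, GBK92, Gen01].

The preference comes from an instability. Near a solution, the rule acts on phase errors like the LMS algorithm [WMB75] with rate $\alpha/|h|$, where $\alpha$ is the learning rate. It therefore amplifies an error when $|h|<\alpha/2$. From this we derive (1) a quarter of the optimal margin at a fixed rate, and (2) for real patterns, the optimal margin itself at a rising rate. With real patterns and real weights the rule is Rosenblatt's, so the whole gain is due to an imaginary part in the weights, which may be arbitrarily small at the start.

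## 2 The patterns, the weights and the margin

We treat $\mathbb C^n$ as a real Euclidean space with $\langle A,B\rangle=\operatorname{Re}(A^T\overline B)$. A threshold, if present, is one of the $n$ weights. As in [Geo93], the patterns $X_1,\dots,X_N\in\mathbb C^n$ are rotated so that every desired output is 1. We also scale them to unit length, which changes no output.

When a pattern $X$ is presented, the weight vector $W$ is replaced by

$$W'=W+\alpha\varepsilon\overline X,\qquad h=W^TX,\quad s=h/|h|,\quad \varepsilon=1-s. \tag{1}$$

We put $s=1$ if $h=0$. In [Geo93] the step is skipped when $|\varepsilon|$ is below a tolerance. Here the tolerance is zero, except in Corollary 1. The weight vector before step $k$ is $W(k)$.

A *solution* is a vector $W$ for which all $W^TX_j$ are real and positive. The *margin* of a nonzero vector is

$$\gamma(W)=\min_j \operatorname{Re}(W^TX_j)/\|W\|.$$

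For a solution, this is the distance from the patterns to the complex hyperplane on which the net input vanishes. If solutions exist, let $U$ be the shortest vector with all $U^TX_j$ real and at least 1. The largest margin of a solution is then $\gamma=1/\|U\|$. For real patterns $U$ is real, and it defines the optimal hyperplane through the origin [CV95].

A *forward sweep* presents $X_1,\dots,X_N$, and a *backward sweep* presents $X_N,\dots,X_1$. Unless stated otherwise, odd-numbered sweeps are forward and even-numbered sweeps are backward.

The patterns are *independent* if they are linearly independent over $\mathbb R$. Equivalently, so are the unit vectors $E_j=i\overline X_j$, which satisfy

$$\langle W,E_j\rangle=\operatorname{Im}(W^TX_j).$$

Independence is the typical case for continuous targets. The derivative of the map from weights to output phases is onto at a solution exactly when the rotated patterns are independent. By Sard's theorem, used as in [Coo21], almost every list of desired outputs on given inputs is therefore either not representable or gives independent patterns. Real independent patterns always have a solution. Arbitrary real patterns are treated in Corollary 2.

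## 3 The Perceptron with a Fixed Rate

**Theorem 1** Suppose that the patterns are independent and have a solution, and fix $\alpha>0$. For every $W(1)$ the weights converge to a limit $W_\infty$. For Lebesgue-almost every $W(1)\in\mathbb C^n$, the limit is a solution, $W_\infty^TX_j\ge\alpha/2$ for all $j$, and

$$\gamma(W_\infty)\ \ge\ \frac{\gamma}{4+2\gamma\|W(1)\|/\alpha}. \tag{2}$$

The proof uses three lemmas.

**Lemma 1** If $V^TX$ is real, then step (1) satisfies

$$\langle W'-W,V\rangle=\tfrac12\alpha|\varepsilon|^2\,V^TX, \tag{3}$$

$$\|W'-V\|^2-\|W-V\|^2=\alpha|\varepsilon|^2\,(\alpha-|h|-V^TX). \tag{4}$$

In particular, no step increases $\|W-\alpha U\|$.

*Proof:* Expand, using $\operatorname{Re}\varepsilon=|\varepsilon|^2/2$ and $\operatorname{Re}(\varepsilon\overline h)=-|h||\varepsilon|^2/2$. ∎

We next compare two runs. For a unit vector $E$ and a number $q\ge0$, say that an *$(E,q)$-step* takes $D$ to $D'$ if, for some real $\tau$,

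$$D'=D-\tau E,\qquad q\tau=\langle D,E\rangle. \tag{5}$$

For $q>0$ this is a self-adjoint linear map. For $q=0$ it requires $D\perp E$ and leaves $\tau$ free. That case is needed because a run might converge to a point where a net input vanishes.

**Lemma 2** Present $X_j$ to two weight vectors at the same rate $\alpha$. Suppose their net inputs are $h_1,h_2$ and both errors have modulus at most $\eta<1$. Then their difference makes an $(E,q)$-step with $q=(|h_1|+|h_2|)/(2\alpha)$ and $\|E-E_j\|\le\eta$.

*Proof:* Write the outputs as $s_1=e^{i(\phi+\psi)}$ and $s_2=e^{i(\phi-\psi)}$, with both phases in $(-\pi/3,\pi/3)$. Put $E=e^{i\phi}E_j$. Since $\phi$ lies between the two phases, $\|E-E_j\|\le\eta$. The difference $D$ changes by $-\alpha(s_1-s_2)\overline X_j=-2\alpha\sin\psi\,E$, and

$$\langle D,E\rangle=\operatorname{Im}\big(e^{-i\phi}(h_1-h_2)\big)=(|h_1|+|h_2|)\sin\psi.$$

So (5) holds with $\tau=2\alpha\sin\psi$. ∎

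Let $p\in[0,\infty)^N$, and put $\kappa(p)=\frac12-\min_jp_j$. A stretch of a run is *$\eta$-close to $p$* if every presentation of every $X_j$ in it has $|\varepsilon|\le\eta$ and $\big||h|/\alpha-p_j\big|\le\eta$.

An *$\eta$-sweep for $p$* is a sequence of $N$ steps (5), indexed in forward or backward order, in which the step with index $j$ has $\|E-E_j\|\le\eta$ and $|q-p_j|\le\eta$. It is *exact* if $\eta=0$. By Lemma 2, the difference of two runs that are $\eta$-close to $p$, with $\eta<1$, moves by $\eta$-sweeps.

**Lemma 3** Let the patterns be independent and let $P\ge1$. There is $c\in(0,1)$ with the following property. For every $p\in[0,P]^N$ with $\kappa=\kappa(p)>0$, there is a unit vector $F$ in the real span of the $E_j$ such that

$$\|D'\|\ge(1+c\kappa)^l\,\|D\|$$

whenever $D$ is a real multiple of $F$ and $D'$ is obtained from $D$ by $l$ forward-backward pairs of $c\kappa$-sweeps for $p$.

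*Proof:* We begin with three facts.

(A) Suppose that $\eta_k$-sweeps in one direction take $D_k$ to $D_k'$, where $\eta_k\to0$, $D_k\to D$ and $D_k'\to D'$. Then an exact sweep takes $D$ to $D'$. Indeed, $D_k-D_k'$ is a combination of vectors tending to the independent vectors $E_j$. Its coefficients $\tau$ therefore converge, and (5) passes to the limit.

(B) If two $(E,q)$-steps, with coefficients $\tau$ and $\sigma$, take $D$ to $D'$ and $H$ to $H'$, then $\langle D',H\rangle=\langle D,H\rangle-q\tau\sigma=\langle D,H'\rangle$. Applying this $N$ times gives

$$\langle D',H\rangle=\langle D,H'\rangle \tag{6}$$

whenever $D\to D'$ and $H\to H'$ are exact sweeps in opposite directions.

(C) Suppose all $p_j>0$, so that the exact forward sweep is a linear map $B$. Let $p_a$ be the smallest entry of $p$. Define $G$ in the span of the $E_j$ by

$$\langle G,E_j\rangle=0\ \ (j<a),\qquad \langle G,E_a\rangle=p_a,\qquad \langle G,E_j\rangle=\langle E_a,E_j\rangle\ \ (j>a).$$

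By independence $G$ exists, and $0<\|G\|\le K$ with $K$ depending only on the patterns. Only step $a$ moves it, and $BG=G-E_a$. Hence

$$\|BG\|^2=\|G\|^2+2\kappa. \tag{7}$$

*Case 1: $\min_jp_j\ge1/4$.* An exact pair of sweeps is the positive semidefinite map $M=B^*B$. For $\eta\le1/8$, a pair of $\eta$-sweeps is a linear map within $K'\eta$ of $M$ in operator norm, where $K'$ does not depend on $p$.

By (7), the largest eigenvalue of $M$ is at least $1+2\kappa/K^2$. Let $F$ be a corresponding unit eigenvector. The map $M$ is the identity on the orthogonal complement of the $E_j$. So $F$ lies in their span, and at most $N$ eigenvalues differ from 1. Consequently $[1+\kappa/K^2,\,1+2\kappa/K^2]$ contains an interval $(t-g,t+g)$ free of eigenvalues, with $g=\kappa/(2(N+1)K^2)$.

Let $D_+$ and $D_-$ be the spectral components of $D$ above and below $t$. If $\|D_-\|\le\|D_+\|$ and $2K'\eta\le g$, then the image $D'$ under a pair of $\eta$-sweeps is within $g\|D_+\|$ of $MD$. Therefore

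$$\|D'_-\|\le t\|D_+\|\le\|D'_+\|.$$

Induction from a multiple of $F$ gives growth by $t^l\ge(1+\kappa/K^2)^l$, which suffices for small $c$.

*Case 2: $\min_jp_j\le1/4$.* Fix $p$. There are a unit vector $F$ in the span of the $E_j$ and a number $\mu_0>1$ such that every exact forward sweep from $F$ ends at a vector longer than $\mu_0$. If all $p_j>0$, this follows from (7). Otherwise let $a$ be the first index with $p_a=0$, and take $F$ orthogonal to $E_1,\dots,E_{a-1}$ but not to $E_a$. Then no exact forward sweep starts at $F$.

Call $\mu>0$ *exceptional* if two successive exact sweeps in opposite directions take some $D\ne0$ to $\mu^2D$. For a given order of the two directions, (6) shows that vectors belonging to different values of $\mu$ are orthogonal. So there are finitely many exceptional values. Choose a non-exceptional $\mu\in(1,\mu_0)$.

We claim that for small $\eta$, successive $\eta$-sweeps $D\to D'\to D''$ in opposite directions satisfy

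$$\|D'\|\ge\mu\|D\|\quad\Longrightarrow\quad\|D''\|\ge\mu\|D'\|. \tag{8}$$

If not, take counterexamples with $\eta\to0$, scaled so that $\|D'\|=1$. By (A), a subsequence converges to exact sweeps with $\|D\|\le1/\mu$ and $\|D''\|\le\mu$. But (6) gives $\langle D,D''\rangle=\|D'\|^2=1$. Equality in the Cauchy-Schwarz inequality forces $D''=\mu^2D\neq0$, a contradiction.

By (A) again, for small $\eta$ every forward $\eta$-sweep from $F$ ends at a vector of length at least $\mu$. By (8), each later sweep also multiplies the length by at least $\mu$.

Finally, an $\eta/2$-sweep for a point within $\eta/2$ of $p$ is an $\eta$-sweep for $p$. The points of Case 2 form a compact set, so finitely many choices of $(F,\mu,\eta)$ serve them all. Take $c$ smaller than each of the resulting numbers $\eta/2$ and $\mu^2-1$. ∎

*Proof of Theorem 1:* By Lemma 1,

$$\|W(k)\|\le\|W(1)\|+2\alpha/\gamma. \tag{9}$$

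Summing (3) with $V=U$ shows that $\sum|\varepsilon|^2<\infty$ along the run. By (3) again, $\langle W(k),V\rangle$ converges for every $V$ orthogonal to all the $E_j$.

At presentations of $X_j$ we have $|\langle W,E_j\rangle|\le|h||\varepsilon|\to0$. These presentations occur at bounded intervals and the steps tend to zero, so $\langle W(k),E_j\rangle\to0$. Hence $W(k)$ converges. Since $s\to1$, the numbers $p_j^\infty=W_\infty^TX_j/\alpha$ are real and nonnegative.

Let $P\ge1$ be an integer, let $c$ be given by Lemma 3, and let $p\in[0,P]^N$ be rational with $\kappa(p)>0$. Let $Z_{P,p}$ be the Borel set of initial vectors whose entire run is $c\kappa(p)$-close to $p$. If two of its points differed by a nonzero real multiple of $F$, their runs would separate exponentially by Lemmas 2 and 3, contrary to (9). So $Z_{P,p}$ meets each line parallel to $F$ at most once. By Fubini's theorem it is a null set.

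Where $h\ne0$, the map (1) is smooth, with derivative

$$D\mapsto D-\frac{\alpha}{|h|}\langle D,sE_j\rangle\, sE_j.$$

It is thus a local diffeomorphism outside the null set where $|h|\in\{0,\alpha\}$. Preimages of null sets under any finite sequence of steps are therefore null.

Suppose $\kappa(p^\infty)>0$. Choose an integer $P>\max_jp_j^\infty$, and then a rational $p\in[0,P]^N$ with $\max_j|p_j-p_j^\infty|<c\kappa(p)$. After a sufficiently large even number of sweeps, the weight vector lies in $Z_{P,p}$. The initial vectors of such runs lie in a countable union of null sets. For all other initial vectors every $p_j^\infty\ge1/2$, and (9) gives (2). ∎

## 4 The Perceptron with a Rising Rate

In this section the patterns are real, as in Rosenblatt's problem, while the weights remain complex. Sweep $m$ uses the rate $\alpha_m$ and starts from the weight vector $W_m$. Implied constants may depend on the patterns and on the run.

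**Theorem 2** Let the patterns be real and independent.

(a) Let the rate take the values $1,2,3,\dots$ in turn, each for a positive even number of sweeps. Suppose it is raised only when the weight vector is within distance 1 of the limit it would reach at the current rate. Then for almost every initial vector, and every such schedule,

$$\|W_m/\alpha_m-U/2\|=O(\alpha_m^{-1/2}).$$

(b) Let $\alpha_m=m$, and fix any $d\ge2$. Just before sweep $m$, add $i\,m^{-d}\xi_m$ to the weight vector, where the $\xi_m$ are independent standard Gaussian vectors in $\mathbb R^n$. Then for every initial vector, with probability one,

$$\|W_m/m-U/2\|=O(m^{-\beta})\qquad\text{for every }\beta<1/8.$$

In both cases the margin of $\operatorname{Re}W_m$ tends to the optimal margin $\gamma$.

Two further lemmas are needed. Identity (4) controls the distance to vectors whose net inputs are at least $\alpha$. To lower this level to $\alpha/2$ we use the norm

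$$\|A\|_*^2=2\|\operatorname{Re}A\|^2+\|\operatorname{Im}A\|^2.$$

**Lemma 4** Let $X$ be real, and let $V^TX$ be real and at least $\alpha(\frac12+\nu)$, where $\nu\ge0$. Step (1) does not increase $\|W-V\|_*$ if either

1. $|h|\ge\alpha(\frac12-\nu)$, or
2. $\|W-V\|_*\le r\alpha$, where $r<\frac12$ and $2r^3\le\nu$.

*Proof:* Write $s=e^{i\theta}$. The step adds $\alpha(1-\cos\theta)X$ to $\operatorname{Re}W$ and $-\alpha\sin\theta\,X$ to $\operatorname{Im}W$. The change in $\|W-V\|_*^2$ is therefore

$$4\alpha(1-\cos\theta)(|h|\cos\theta-V^TX)+2\alpha^2(1-\cos\theta)^2+\alpha(\alpha-2|h|)\sin^2\theta,$$

which equals

$$\alpha(1-\cos\theta)\Big[(\alpha-2|h|)(1-\cos\theta)-4\big(V^TX-\tfrac\alpha2\big)\Big]. \tag{10}$$

It suffices to show that $(\alpha-2|h|)(1-\cos\theta)\le4\nu\alpha$. In the first case this follows from $1-\cos\theta\le2$.

In the second case $|h-V^TX|\le r\alpha$. Hence $\alpha-2|h|\le2r\alpha$, $\cos\theta>0$ and $|\sin\theta|\le2r$. Then $1-\cos\theta\le\sin^2\theta\le4r^2$, and the product is at most $8r^3\alpha\le4\nu\alpha$. ∎

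Let $C$ be the convex set of real vectors $Y$ with $Y^TX_j\ge\frac12$ for all $j$. Its shortest element is $U/2$, so

$$\langle Y,U\rangle\ge\tfrac12\|U\|^2\qquad(Y\in C). \tag{11}$$

In both parts of Theorem 2, $\alpha_m$ increases to infinity by increments of 0 or 1. The noise vectors have summable lengths, almost surely. By Lemma 1, $\|W-\alpha U\|$ can grow only between sweeps, and then by at most the increment of $\alpha/\gamma$ plus the length of the noise. Hence, throughout sweep $m$,

$$\|W\|\le2\alpha_m/\gamma+O(1). \tag{12}$$

**Lemma 5** Consider a run with rates and noise as just described, and let $0<\lambda\le1$. Suppose that for every large $m$ there is $m'\le m$ with

$$\alpha_m-\alpha_{m'}=O(\alpha_m^{1-\lambda}),\qquad \operatorname{dist}(W_{m'},\alpha_{m'}C)=O(\alpha_m^{1-\lambda}). \tag{13}$$

Then $\|W_m/\alpha_m-U/2\|=O(\alpha_m^{-\lambda/2})$.

*Proof:* We first show that $W$ stays near $\alpha_mC$ throughout sweep $m$. Let $Y$ be the point of $C$ nearest to $W_{m'}/\alpha_{m'}$. By (12) it is bounded. By (13) there is a constant $K>0$ such that $\|W_{m'}-\alpha_mY\|_*$, plus the total length of all the noise, is at most $K\alpha_m^{1-\lambda}$. Put

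$$r=4K\alpha_m^{-\lambda},\qquad V=\alpha_m(Y+2r^3U)\in\alpha_mC.$$

For large $m$ we have $r<\frac12$, $\alpha_{m'}\ge\alpha_m/2$ and $\|2r^3\alpha_mU\|_*\le K\alpha_m^{1-\lambda}$. Every rate $\alpha$ used in sweeps $m',\dots,m$ then satisfies $V^TX_j\ge\alpha(\frac12+2r^3)$ and $r\alpha\ge2K\alpha_m^{1-\lambda}$. Induction over the steps, using the second case of Lemma 4, gives

$$\|W-V\|_*\le2K\alpha_m^{1-\lambda}$$

up to the end of sweep $m$. Together with (11), this shows that throughout sweep $m$,

$$|h|\ge\tfrac12\alpha_m-2K\alpha_m^{1-\lambda},\qquad \langle W,U\rangle\ge\tfrac12\alpha_m\|U\|^2-O(\alpha_m^{1-\lambda}). \tag{14}$$

Now put $t_m=\frac12\alpha_m+2K\alpha_m^{1-\lambda}$, and follow the quantity $Q=\|W-t_mU\|_*^2$. By (14) and the first case of Lemma 4, $Q$ does not increase during any sufficiently late sweep.

When the rate rises by 1, $t_m$ rises by some $\Delta\in[\frac12,\frac12+2K]$. By (14), the resulting change in $Q$ is

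$$2\Delta^2\|U\|^2+4\Delta\langle t_mU-W,U\rangle\le O(\alpha_m^{1-\lambda}).$$

Fewer than $\alpha_m$ rises precede sweep $m$. By (12), the noise up to that sweep adds $O(\alpha_m)$ to $Q$ in total. Hence $Q=O(\alpha_m^{2-\lambda})$, and the lemma follows. ∎

*Proof of Theorem 2:* (a) There are countably many finite schedules, and preimages of null sets under each are null. So, outside a single null set of initial vectors, the almost-everywhere conclusion of Theorem 1 holds at the start of every stage of constant rate.

The stage with rate $k$ then ends within distance 1 of a vector whose net inputs are real and at least $k/2$. The imaginary part of that vector is orthogonal to the patterns, and the rule never changes the component orthogonal to the patterns. So the stage ends within $O(1)$ of $kC$. Also $kC+U/2\subseteq(k+1)C$. Thus (13) holds with $\lambda=1$, where $m'$ is the first sweep of the stage containing $m$.

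(b) Fix $0<\lambda<1/4$. We verify (13). Put $P=3/\gamma$, take $c$ from Lemma 3, and let $l=\lfloor m^{1/4}\rfloor$. A *block* consists of $2l$ consecutive sweeps with numbers in $[m-m^{3/4},m]$, the first of them forward. A *grid point* is a point of $[0,P]^N$ whose coordinates are multiples of $1/m$.

Fix a block with first sweep $m'$, and a grid point $p$ with $\kappa(p)\ge m^{-\lambda}$. We bound the probability that the block is $c\kappa(p)$-close to $p$.

The vector $F$ of Lemma 3 is purely imaginary, because the patterns are real. Condition on all the noise except the component along $F$ of the vector added just before sweep $m'$. This component is Gaussian with standard deviation at least $m^{-d}$. Suppose two of its values, a distance $x$ apart, both make the block $c\kappa(p)$-close to $p$. Later noise cancels in the difference of the two runs, and each step changes that difference by at most $2m$. Lemmas 2 and 3 give

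$$(1+cm^{-\lambda})^l\,x\le x+4mlN.$$

The probability is therefore $O\big(m^{d+2}(1+cm^{-\lambda})^{-l}\big)$. Since $\lambda<1/4$, this decays faster than any power of $m$. There are $O(m^{N+1})$ pairs of a block and a grid point. By the Borel-Cantelli lemma, almost surely the following holds for all large $m$:

$$\text{no block is }c\kappa(p)\text{-close to a grid point }p\text{ with }\kappa(p)\ge m^{-\lambda}. \tag{15}$$

The noise does not affect $\langle W,U\rangle$. So (3) and (12) show that the sum of $|\varepsilon|^2$ over the sweeps in $[m-m^{3/4},m]$ is $O(1)$. This range contains on the order of $\sqrt m$ disjoint blocks, and one of them has $\sum|\varepsilon|^2=O(m^{-1/2})$. Let $m'$ be its first sweep, and put $y_j=\operatorname{Re}(W_{m'}^TX_j)/m'$.

Within this block every error is $O(m^{-1/4})$, and the rate is $m'+O(m^{1/4})$. The vector $\operatorname{Re}W$ moves by at most $m\sum|\varepsilon|^2=O(m^{1/2})$. Also $|h|-\operatorname{Re}h=|h||\varepsilon|^2/2=O(m^{1/2})$. Hence at each presentation of $X_j$,

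$$|h|/\alpha=y_j+O(m^{-1/2}).$$

By (12) these values lie in $[0,P]$ for large $m$. The block is therefore $O(m^{-1/4})$-close to a grid point $p=y+O(m^{-1/2})$. By (15), $\kappa(p)<m^{-\lambda}$ for large $m$, and so $y_j\ge\frac12-O(m^{-\lambda})$. Adding a multiple of $U$ of length $O(m^{1-\lambda})$ thus moves $\operatorname{Re}W_{m'}$ into $m'C$.

It remains to bound the imaginary part. During sweep $m'$ the weight vector moves by $O(m^{3/4})$, and $|\operatorname{Im}h|\le|h||\varepsilon|=O(m^{3/4})$ at each step. So $(\operatorname{Im}W_{m'})^TX_j=O(m^{3/4})$ for every $j$. The component of $\operatorname{Im}W$ orthogonal to the patterns changes only through the noise, so it is bounded. Hence $\operatorname{Im}W_{m'}=O(m^{3/4})$.

This proves (13). Apply Lemma 5 along a sequence of values of $\lambda$ increasing to $1/4$. ∎

Lemma 4 also carries Theorem 1 over to the original algorithm of [Geo93], which stops after finitely many corrections.

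**Corollary 1** Let the patterns be real and independent, and fix $\alpha$. Let $W^\delta$ be the final weight vector when steps with $|\varepsilon|<\delta$ are skipped. For almost every $W(1)$ we have $W^\delta\to W_\infty$ as $\delta\to0$. In particular, $W^\delta$ satisfies (2) up to a term that vanishes with $\delta$.

*Proof:* Lemma 1 bounds the sum of $|\varepsilon|^2$ over the corrections made, so $W^\delta$ exists. Take any $r<\frac12$ small enough that $\|2r^3U\|_*\le r/2$, and put $V=W_\infty+2r^3\alpha U$. Choose $k$ with $\|W(k)-W_\infty\|_*\le r\alpha/2$.

If $\delta$ is smaller than the modulus of every nonzero error before step $k$, the runs with tolerances $\delta$ and 0 agree up to that step. From then on, the second case of Lemma 4 keeps $\|W-V\|_*\le r\alpha$, whichever steps are skipped. Hence $\|W^\delta-W_\infty\|\le2r\alpha$. ∎

Any real training set becomes independent if each pattern is given an input of its own, a device used in [FS99]. Let $e_j$ denote the $j$-th coordinate vector.

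**Corollary 2** Let $X_1,\dots,X_N\in\mathbb R^n$ be arbitrary unit vectors, and let $\rho>0$. Train as in either part of Theorem 2 on the patterns $(X_j,\rho e_j)/\sqrt{1+\rho^2}\in\mathbb R^{n+N}$. Outside the exceptional set of that theorem, the first $n$ weights, divided by $\alpha_m$, converge to $\frac12\sqrt{1+\rho^2}\,v$, where $v\in\mathbb R^n$ minimizes

$$\|v\|^2+\rho^{-2}\sum_j\max(0,\,1-v^TX_j)^2. \tag{16}$$

If the original patterns are separable with optimal margin $\gamma>\rho$, then $v$ has margin at least $\gamma-\rho$.

*Proof:* The optimal vector for the new patterns is $\sqrt{1+\rho^2}\,(v,z)$, where $(v,z)$ minimizes $\|v\|^2+\|z\|^2$ subject to $v^TX_j+\rho z_j\ge1$. Eliminating $z$ gives (16). In the separable case the minimum is at most $1/\gamma^2$. Hence $\|v\|\le1/\gamma$ and $v^TX_j\ge1-\rho/\gamma$. ∎

## 5 The Limits of the Guarantee

**Theorem 3** Let $\alpha=1$ and $\zeta>0$. In each of the following cases there are separable real patterns, and a nonempty open set of complex initial vectors of length less than $\zeta$, from which the weights converge with the stated margin.

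1. Independent patterns and alternating sweeps: $\gamma(W_\infty)<(\frac14+\zeta)\gamma$.
2. Four independent patterns and forward sweeps only: $\gamma(W_\infty)<\zeta\gamma$.
3. Four dependent patterns and alternating sweeps: $\gamma(W_\infty)<\zeta\gamma$.

*Proof:* Let $Y$ be a real solution, and put $p_j=Y^TX_j$ and $S_j=I-X_jX_j^T/p_j$. Near $Y$, a step multiplies $\operatorname{Im}W$ by the matrix $I-X_jX_j^T/|h|$, which is close to $S_j$. It moves $\operatorname{Re}W$ by $O(\|\operatorname{Im}W\|^2)$.

Suppose the product of the $S_j$ over one period of the order has spectral radius less than 1. This condition does not depend on where the period starts. In a suitable norm, $\operatorname{Im}W$ then contracts by a fixed factor in each period while $W$ remains near $Y$, and the movements of $\operatorname{Re}W$ are bounded by a geometric series. A run that comes sufficiently close to $Y$ therefore converges to a point as close to $Y$ as we wish. In each case it suffices to exhibit such a $Y$ and a way to approach it.

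*Case 1.* In $\mathbb R^N$ take $X_j=e_j$ for $j<N$, and $X_N=te_1+\sqrt{1-t^2}\,e_N$ with $\frac14<t<1$. Let $Y=2(e_1+\dots+e_{N-1})$. From $-\nu Y$, with $\nu>0$ small, the first $N-1$ steps lead to $(1-\nu)Y$. These steps are continuous near that initial vector.

Here $p=(2,\dots,2,2t)$. Every $p_j$ exceeds $\frac12$, so $S_j$ strictly shortens each vector that it does not fix. The patterns span $\mathbb R^N$, so the product has norm less than 1. Finally $\gamma(Y)=t/\sqrt{N-1}$, while the vector $(1,\dots,1)$ shows that $\gamma\ge1/\sqrt N$. Take $t$ near $\frac14$ and $N$ large.

*Cases 2 and 3.* For small $t>0$, take the unit vectors

$$X_1=\big(\tfrac12,\tfrac12,\tfrac1{\sqrt2},0\big),\quad X_2=e_1,\quad X_3=e_2,\quad X_4=(x,y,0,z),$$

with $x+y=t$ and $x>y$. In Case 2 put $z=\sqrt t$. In Case 3 put $z=0$ and delete the last coordinate. Since $x$ is near $1/\sqrt2$, the vector $2e_1+e_2$ shows that $\gamma\ge1/(2\sqrt5)$.

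Let $Y=2X_1$, so that $p=(2,1,1,t)$ and $\gamma(Y)=t/2$. The first step takes $-\nu Y$ to $(1-\nu)Y$ and is continuous there. The product $S_3S_2$ sets the first two coordinates to zero.

In Case 2, $S_3S_2S_1S_4$ maps into the span of $e_3$ and $e_4$. On that span it is triangular, with diagonal entries $3/4$ and $1-z^2/t=0$.

In Case 3, $S_4S_3S_2$ is the orthogonal projection onto the span of $e_3$. The forward sweep therefore has norm $\|S_1e_3\|=\sqrt{5/8}$, and so does its transpose, the backward sweep.

Both spectral radii are less than 1. Taking $t$ small completes the proof. ∎

The patterns of Case 2 also show that Theorem 1 needs an exceptional set. From the real vector $-\nu Y$ the rule makes one correction and stops at margin $t/2$, even with alternating sweeps.

## 6 Discussion and Conclusion

Rule (1) is incremental gradient descent on the loss $|h|-\operatorname{Re}h$, which vanishes at every solution. The margin found here thus has a different source from that of logistic regression [SHN+18, WBL23], where the loss keeps rewarding larger net inputs. A solution of small margin is as good as any other for our loss, but it is unstable. The resemblance to the LMS algorithm, noticed in [Geo93], is made exact by Lemma 2, and the LMS stability limit of 2 becomes the lower bound $\alpha/2$ on the net inputs.

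That a learning rate excludes unstable minima is a known principle [WME18, DNL22]. The closest rigorous work we know is [CE24]. For smooth overparameterized regression, it shows that the sign of a Lyapunov exponent decides which regular minima lie in the support of the limit of stochastic gradient descent. It does not assert convergence. In our setting convergence is global, limits at singular points of the loss are excluded, and for alternating sweeps stability imposes explicit linear inequalities. For real patterns, a rising rate then selects the shortest vector satisfying them.

Several tools are borrowed. Pulling null sets back through the iteration follows [LSJR16], and comparing two runs that differ in an unstable direction follows [JGN+17]. Alternating sweeps are a classical way to make a relaxation method self-adjoint [BE79]. Raising the rate shrinks $W/\alpha$ toward the origin, and the last part of Lemma 5 is modelled on Halpern's iteration [Hal67].

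The theorems describe what the rule selects, and they do not make it a fast way to maximize the margin. Methods designed for that purpose have much better bounds [JST21]. We have no bound on the number of sweeps in Theorem 1 or Theorem 2(a), and we do not claim that the exponent $1/8$ is optimal. Identity (10) uses real patterns, and we leave open whether Theorem 2 holds for complex ones. The margin obtained under a random order of presentation is also open.
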